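# ARBITRARY EXPRESSIVITY GAPS IN CATEGORICAL EQUIVARIANT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A categorical equivariant network must commute with the restriction maps of its feature diagram. For graph diagrams with orthogonal restrictions and finite holonomy, recent work identifies the targets such networks miss and shows how to supply them. We show that neither conclusion extends to diagrams with one singular restriction matrix. On any connected graph with two independent cycles, we construct a family of diagrams of fixed, large dimension in which a single matrix entry varies. On every member, the original and scalar-gated networks compute only multiples of the identity. Yet the continuous natural self-maps, modulo these multiples, realize every closed subspace of $C[0,1]$, and hence every separable Banach space up to isomorphism. Two lower bounds follow. First, no countable list of continuous layer types, each with finitely many real parameters, repairs every member while preserving exact naturality. This remains true after adding all locally Lipschitz layers and all natural scalar gates. Second, the set of entries for which the original or scalar-gated networks are dense is not Borel, and its rational part is $\Pi^1_1$-complete.

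## 1 INTRODUCTION

When an equivariant network cannot approximate its targets, one hopes for a test that detects the failure and a new layer that removes it. Anonymous (2026) provides both for the categorical networks of Maruyama (2025), on graphs whose restriction maps are orthogonal and generate a finite holonomy group. There the original layers compute only affine maps, a stabilizer test decides whether scalar gates suffice, and averaged vector layers restore density. For general diagrams, that work proves necessary conditions and leaves a characterization open. We ask what a general test or repair would have to handle.

A small example shows why the answer could be complicated. Suppose a continuous function satisfies
$$M(y,2u)=2M(y,u),\qquad M(y,3u)=3M(y,u),\qquad M(y,-1)=0 .$$
Then $M(y,u)=M(y,1)\max(u,0)$. Adding the equation $M(y,\ell(y))=0$, for a linear function $\ell$, says that $M(y,1)=0$ *whenever* $\ell(y)>0$. Thus linear equations on a continuous function can express a conditional instruction. We use such instructions to run a machine, and we use continuity itself to make the machine test whether a series converges to zero.

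Our main result is a realization theorem (Theorem 5.3). It gives a permutation matrix $P$ and singular matrices $B_\alpha$, which depend on $\alpha\in\mathbb R$ through one entry. These are the only nonidentity incidence restrictions of a diagram $Z_\alpha$ on any connected graph with two independent cycles. The original and scalar-gated networks on $Z_\alpha$ are exactly the multiples of the identity. For every closed subspace $L\subset C[0,1]$, some $\alpha$ gives
$$\{\text{continuous natural self-maps of }Z_\alpha\}\,/\,\{\text{networks}\}\;\cong\;L .$$
The isomorphism reads one output coordinate along a fixed line segment. For example, there may be exactly one missing target, up to scaling and adding a multiple of the identity, whose profile along that segment is any prescribed nonzero continuous function.

The first consequence is that the affine barrier cannot be removed by redesigning the layers once and for all. Fix countably many continuous layer types with finitely many real parameters each, and add all locally Lipschitz layers and natural scalar gates. On some $Z_\alpha$, every exactly natural network built from them is still linear, although a nonlinear target exists (Theorem 6.1). Depth, width, hidden diagrams, and real weights are unrestricted.

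The second consequence is that no Borel condition on the restriction matrices characterizes density of the original or scalar-gated class (Theorem 7.1). This excludes countable combinations of rank, trace, and finite stabilizer tests. For rational matrices, the density problem lies outside the arithmetical hierarchy.

Simulating machines by piecewise affine maps is an established technique (Moore, 1990; Koiran et al., 1994; Siegelmann & Sontag, 1995), as is encoding many matrices in two (Gelfand & Ponomarev, 1969). Our contribution is to realize a prescribed function space by naturality alone, with no additional solutions beyond multiples of the identity.

## 2 TWO-MATRIX DIAGRAMS AND LAYER CLASSES

Let $\Gamma$ be a finite connected loopless graph. Its augmented face poset contains the vertices, the edges, and a least object $\bot$, with $v<e$ for each incidence. A *feature diagram* $X$ assigns a finite-dimensional real vector space, or stalk, to each object. It also assigns linear restrictions $X(e)\to X(v)\to X(\bot)$, with equal composites through the two endpoints of an edge.

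A *continuous natural map* $X\to Y$ is a family of continuous maps between stalks that commutes with all restrictions. We give the space $\mathrm{Nat}_{\mathrm{cts}}(X,Y)$ of these maps the topology of uniform convergence on compact sets. Errors use the maximum norm.

**Definition 2.1 (Two-matrix diagram).** Suppose $\Gamma$ has at least two independent cycles. Choose a spanning tree of its vertex–edge incidence graph and two incidences outside that tree. For $n\times n$ matrices $P,B$, let $Z(P,B)$ have stalk $0$ at $\bot$ and $\mathbb R^n$ elsewhere. The two chosen incidences carry $P$ and $B$, and all other incidences carry the identity.

The identity restrictions force the non-bottom components of a natural self-map to agree. Hence
$$\mathrm{Nat}_{\mathrm{cts}}\big(Z(P,B),Z(P,B)\big)=\{F\in C(\mathbb R^n,\mathbb R^n):F\circ P=P\circ F,\ F\circ B=B\circ F\}. \tag{1}$$

We write $\mathcal A\subset\mathcal A_{\mathrm{sc}}$ for the original and scalar-gated classes of Anonymous (2026, Definition 2.1 and Section 6). Both contain all natural affine maps. The larger class is generated, under finite composition and parallel concatenation, by three kinds of layer:

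1. natural affine maps;
2. arrow-bundle layers, which are certain natural maps with globally Lipschitz components;
3. continuous natural *scalar rescalings* $z\mapsto\lambda_a(z)z$, where $a$ ranges over objects.

Hidden diagrams are arbitrary. We need one further fact about these classes.

**Direction bound** (Anonymous, 2026, Theorem I.1). *For every $N\in\mathcal A_{\mathrm{sc}}(X,Y)$, object $a$, and $x\in X(a)$, some natural affine map $X\to Y$ takes the value $N_a(x)$ at $x$.*

Throughout, put
$$s_+=\max(s,0),\qquad \bar x=\min(1,x_+),\qquad [v]_r=\max(-r,\min(v,r))\quad(r\ge0).$$
A *PL map* is built from rational affine maps by finitely many compositions, concatenations, maxima, and minima.

## 3 A SERIES THAT SELECTS A CLOSED SUBSPACE

We first describe an arbitrary closed subspace by one condition that a machine can generate. An *instruction sequence* is a sequence of dyadic rational pairs $(c_j,x_j)\in[-1,1]\times[0,1]$. Its *null space* is
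$$\Big\{\varphi\in C[0,1]:\ \lim_{J\to\infty}\sum_{j<J}c_j\varphi(x_j)=0\Big\}.$$
A *dyadic measure* is a finitely supported signed measure on $[0,1]$ with dyadic rational atoms and weights. The norm of a measure is its total variation.

**Lemma 3.1.** *From a sequence of dyadic measures $\nu_1,\nu_2,\dots$ one can compute an instruction sequence with null space $\{\varphi:\nu_k(\varphi)\to0\}$. Every closed linear subspace of $C[0,1]$ arises in this way.*

*Proof.* Put $\nu_0=0$, and choose a power of two $N_k\ge\max(1,k\|\nu_k-\nu_{k-1}\|)$. Block $k$ of the sequence lists the weights and atoms of $(\nu_k-\nu_{k-1})/N_k$, repeated $N_k$ times, followed by $(0,0)$.

The partial sum after block $k$ is $\nu_k(\varphi)$. Each partial sum inside that block is within $\|\varphi\|_\infty/k$ of a convex combination of $\nu_{k-1}(\varphi)$ and $\nu_k(\varphi)$. This proves the first statement.

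Now let $L$ be closed. The measures of norm at most one that annihilate $L$ form a weak\* compact metrizable set. List a countable dense subset as $\mu_1,\mu_2,\dots$, repeating each member infinitely often. If $\varphi\in L$, every $\mu_k(\varphi)$ is zero. If $\varphi\notin L$, the Hahn–Banach theorem gives a listed measure that is nonzero on $\varphi$, and it recurs infinitely often. Thus $L=\{\varphi:\mu_k(\varphi)\to0\}$.

Form $\nu_k$ by moving the mass of $\mu_k$ to nearest points of $2^{-k}\mathbb Z$, then rounding the weights to dyadic rationals with total error at most $1/k$. Uniform continuity gives $\nu_k(\varphi)-\mu_k(\varphi)\to0$ for every $\varphi$. □

One PL dynamical system can produce every instruction sequence. For a binary sequence, write
$$\langle b_1b_2\cdots\rangle=\sum_{i\ge1}2b_i3^{-i}\in[0,1].$$
Fix a standard numbering of oracle Turing programs.

**Lemma 3.2.** *There are PL maps $T:\mathbb R^6\to\mathbb R^6$, $c:\mathbb R^6\to[-1,1]$, and $p:\mathbb R^6\to[0,1]$ with the following property. Put $z_\alpha=(\alpha,0,\dots,0)$ and*
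$$L_\alpha=\Big\{\varphi\in C[0,1]:\ \lim_{J\to\infty}\sum_{j<J}c(T^jz_\alpha)\,\varphi\big(p(T^jz_\alpha)\big)=0\Big\}. \tag{2}$$
*If program $h$ with oracle $\beta\in\{0,1\}^{\mathbb N}$ outputs an infinite instruction sequence, then its null space is $L_\alpha$ for $\alpha=\langle1^h0\beta\rangle$. In particular, every closed linear subspace of $C[0,1]$ equals $L_\alpha$ for some $\alpha\in[0,1]$.*

*Proof.* Consider a machine with finitely many control states $0,1,\dots,q_*$, three binary stacks, and two registers in $[-1,1]$. Each step depends on the control state and the three top bits. It changes the state, pushes onto, pops, or leaves each stack, and applies to each register one of the operations
$$r\mapsto r,\quad 0,\quad 1,\quad -r,\quad r/2,\quad (r+1)/2.$$
These operations can load any dyadic rational in $[-1,1]$.

Start in state $0$ with zero registers. The first stack holds $1^h0\beta$, and the other two hold $0^\infty$. Two stacks simulate a Turing tape, so one fixed machine can read $h$ and simulate program $h$, copying bits of $\beta$ as needed. For each output pair, it loads the pair into the registers and spends one step in a distinguished emitting state.

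Encode a configuration by $(\xi_1,\xi_2,\xi_3,q,r_1,r_2)$, where $\xi_i$ is the code of stack $i$. The initial configuration is $z_\alpha$. The top bit of a stack is $0$ on $I_0=[0,1/3]$ and $1$ on $I_1=[2/3,1]$. Popping and pushing a bit $b$ act by $\xi\mapsto3\xi-2b$ and $\xi\mapsto(\xi+2b)/3$. Hence one step is a rational affine map on each box
$$K=I_{b_1}\times I_{b_2}\times I_{b_3}\times\{q\}\times[-1,1]^2.$$
On these boxes, let $c=r_1$ in the emitting state and $c=0$ otherwise, and let $p=r_2$.

Distinct boxes are at distance at least $1/3$. Any rational affine functions $\ell_K$ on them therefore have the common PL extension
$$z\longmapsto\sum_K[\ell_K(z)]_{C(1-3\operatorname{dist}(z,K))_+},$$
where the integer $C$ bounds each $|\ell_K|$ on $K$. Apply this to the coordinates of the step map and to $c$ and $p$. Then clip $c$ to $[-1,1]$ and $p$ to $[0,1]$.

The series in (2) is the output series with zero terms inserted, so it has the same null space. For the last statement, use Lemma 3.1 and a program that decodes an instruction sequence from its oracle. □

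## 4 FUNCTIONAL EQUATIONS THAT ENFORCE CONVERGENCE

We next express membership in $L_\alpha$ by finitely many equations. Take continuous real unknowns $\Phi(x,v)$, $G(s,z)$, $H(s)$, and $Q(u,s)$, with $z\in\mathbb R^6$ and all other variables real. Impose, for all values of the variables,
$$\Phi(x,v+v')=\Phi(\bar x,v)+\Phi(\bar x,v'), \tag{3}$$
$$G(\min(s,0),z)=0,\qquad G(s,z)=G(s-1,Tz)+\Phi\big(p(z),[c(z)]_{s_+}\big), \tag{4}$$
$$H(s)=G(s,z_\alpha), \tag{5}$$
$$\begin{aligned}Q(u,s)&=Q(\bar u,s),& Q(0,s)&=0,\\ Q(\bar u/2,s)&=Q(\bar u,s+1),& Q(1-\bar u/2,s)&=H(s+\bar u).\end{aligned} \tag{6}$$
The function $G$ accumulates the series. The function $Q$ places infinite time at $u=0$, where continuity tests the limit.

**Lemma 4.1.** *For every $\alpha\in\mathbb R$, taking $\varphi=\Phi(\cdot,1)|_{[0,1]}$ is a linear bijection from the continuous solutions of (3)–(6) onto $L_\alpha$. Every solution has at most linear growth.*

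*Proof.* Continuous additive functions are linear, so (3) holds exactly when $\Phi(x,v)=v\varphi(\bar x)$. Induction on $\lceil s\rceil$ shows that (4) has the unique solution
$$G(s,z)=\sum_{j\ge0}[c(T^jz)]_{(s-j)_+}\,\varphi\big(p(T^jz)\big).$$
This sum is locally finite, hence continuous, and $|G(s,z)|\le(s_++1)\|\varphi\|_\infty$.

Since $|c|\le1$, equation (5) makes $H(J)$ the $J$th partial sum in (2). On $[J,J+1]$, the function $H$ stays between $H(J)$ and $H(J+1)$. Thus $\varphi\in L_\alpha$ exactly when $H(s)\to0$ as $s\to\infty$.

Define a decreasing homeomorphism $\tau:(0,1]\to[0,\infty)$ by
$$\tau\big(2^{-k}(1-u/2)\big)=k+u\qquad(k=0,1,\dots;\ 0\le u\le1).$$
Equations (6) hold exactly when $Q(u,s)=0$ for $u\le0$ and $Q(u,s)=H(s+\tau(\bar u))$ for $u>0$. This function is continuous exactly when $H(s)\to0$ as $s\to\infty$. In that case $H$ and $Q$ are bounded, because $H$ vanishes for $s\le0$. □

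Restriction maps are linear, so we must remove the PL arguments and the translations. Both steps preserve the solution space.

**Proposition 4.2 (Linear arguments suffice).** *There are an even integer $d\ge2$ and a finite system of equations of the form*
$$\sum_i a_i\,f_{j_i}(A_iu)=0\qquad(u\in\mathbb R^k) \tag{7}$$
*for continuous unknowns $f_j:\mathbb R^{n_j}\to\mathbb R$, where $k$ may depend on the equation, with the following properties.*

1. *All coefficients and matrix entries are fixed rationals, except for one entry of one matrix, which equals $\alpha$.*
2. *Every solution is homogeneous of degree $d$.*
3. *We have $n_1=3$, and taking $f_1(\cdot,1,1)|_{[0,1]}$ is a linear bijection from the solutions onto $L_\alpha$.*

*Proof.* Equation (5) already has affine arguments. Every other equation in (3)–(6) is independent of $\alpha$ and has the form $\sum_i a_if_{j_i}(p_i(y))=0$, with PL maps $p_i$. Cut its domain by finitely many rational hyperplanes so that all the $p_i$ are affine on each open cell.

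Fix a cell $\{\ell_1>0,\dots,\ell_r>0\}$. Let $\Psi(y)$ be the left side of the equation, with each $p_i$ replaced by the affine map that agrees with it on this cell. Add an unknown $M(y,u_1,\dots,u_r)$. For each $i$ and for $t\in\{2,3\}$, impose
$$M(y,\dots,tu_i,\dots)=tM(y,\dots,u_i,\dots),\qquad M(y,\dots,-1,\dots)=0,$$
where $-1$ is in position $i$. Also impose $M(y,1,\dots,1)=\Psi(y)$.

The numbers $2$ and $3$ generate a dense subgroup of the positive reals. By continuity, these equations therefore have the unique solution
$$M(y,u)=\Psi(y)\prod_{i=1}^r(u_i)_+ .$$
The further equation $M(y,\ell_1(y),\dots,\ell_r(y))=0$ says precisely that the original equation holds on the cell. The cells have dense union, so continuity lets these new equations replace the original one.

We now have a system with affine arguments and the same solution space $L_\alpha$. By Lemma 4.1 and the formula for $M$, there is an even $d\ge2$, independent of $\alpha$, such that each unknown in each solution obeys a bound $|f(y)|\le C(1+\|y\|)^{d-1}$.

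Replace each unknown $f(y)$ by $\hat f(y,t)$, and each occurrence $f(Ay+b)$ by $\hat f(Ay+tb,t)$. Add the equations
$$\hat f(\lambda y,\lambda t)=\lambda^d\hat f(y,t)\qquad(\lambda=-1,2,3).$$
The resulting system has the form (7). The parameter occurs only in the argument $(s,tz_\alpha,t)$ arising from (5).

Every continuous solution is homogeneous of degree $d$. It is therefore determined by its restriction to $t=1$, which solves the affine system. Conversely, extend a solution of the affine system by
$$\hat f(y,t)=t^df(y/t)\quad(t\ne0),\qquad \hat f(y,0)=0.$$
This extension satisfies the new equations. It is continuous because $|\hat f(y,t)|\le C|t|(|t|+\|y\|)^{d-1}$. Take $f_1=\hat\Phi$. □

## 5 EXACT GAPS ON A FIXED GRAPH

It remains to turn (7) into commutation with two matrices. We twice use the following observation. Suppose a map $F$ commutes with the projections $\pi_a$ of a direct sum with at least two summands. For $a\ne b$ we have $F(0)=\pi_a\pi_bF(0)=0$, and $\pi_aF(x)=F(\pi_ax)$. Thus $F$ is a product of maps on the summands, each fixing zero. Conversely, every such product commutes with the projections.

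**Lemma 5.1.** *There are matrices $g_1,\dots,g_r$ on a space $V$, fixed and rational except for one entry equal to $\alpha$, whose commuting continuous maps $V\to V$ are exactly*
$$\lambda\,\mathrm{id}+F_\varphi\qquad(\lambda\in\mathbb R,\ \varphi\in L_\alpha).$$
*Here $F_\varphi$ depends linearly on $\varphi$ and is homogeneous of degree $d$. There are a fixed affine map $\gamma:[0,1]\to V$ and a fixed coordinate functional $\omega$ with $\omega\circ\gamma=0$ and $\omega\circ F_\varphi\circ\gamma=\varphi$.*

*Proof.* Put $V_0=\mathbb R$, and put $V_j=\mathbb R^{n_j}\oplus\mathbb R$ for each unknown in (7). A family of continuous maps $F_j:V_j\to V_j$ *preserves* a subspace of a product of these spaces if the corresponding product map sends that subspace into itself. We require preservation of four kinds of subspace.

1. The subspace $\{(a,b,a+b)\}\subset V_0^3$. Preservation says that $F_0$ is additive, so $F_0=\lambda\,\mathrm{id}$ for some $\lambda$.

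2. For each $j\ge1$, the subspace $\{((u,w),u)\}\subset V_j\oplus V_0^{n_j}$. Preservation says that the first component of $F_j(u,w)$ is $\lambda u$.

3. For each $j\ge1$, the subspace $\{((u,w),(u,w+a),a)\}\subset V_j^2\oplus V_0$. Given the preceding conditions, preservation says that
$$F_j(u,w)=(\lambda u,\ \lambda w+f_j(u)) \tag{8}$$
for some continuous $f_j$.

4. For each equation (7), the subspace
$$\Big\{\big(u,(A_iu,w_i)_i\big):\ \sum_ia_iw_i=0\Big\}\subset V_0^k\oplus\bigoplus_iV_{j_i}.$$
By (8), preservation says exactly that $\sum_ia_if_{j_i}(A_iu)=0$.

The preserving families therefore correspond to pairs $(\lambda,\varphi)\in\mathbb R\times L_\alpha$.

Parametrize each listed subspace by an injective linear map $\iota_R$ from a coordinate space $R$. Use the displayed free variables and, in the fourth case, a rational basis of $\{w:\sum_ia_iw_i=0\}$. Then $\alpha$ occurs in one entry of one component $R\to V_j$ of these maps.

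A family preserves $\operatorname{im}\iota_R$ exactly when some continuous $F_R:R\to R$ intertwines all components of $\iota_R$ with the maps $F_j$. This $F_R$ is unique: it is the restriction of the product map, written in the coordinates $\iota_R$. In particular, every $F_j$ and $F_R$ is $\lambda\,\mathrm{id}$ plus a map homogeneous of degree $d$, and so fixes zero.

Let $V$ be the direct sum of all the spaces $V_j$ and $R$. List as $g_1,\dots,g_r$ the projections onto its summands and the components $R\to V_j$, extended by zero. By the opening observation, the continuous maps commuting with this list are exactly the products of the families just described.

Finally, let $\gamma(x)$ be $((x,1,1),0)$ in $V_1$ and zero in the other summands. Let $\omega$ read the $w$-coordinate of $V_1$. Equation (8) gives $\omega F_\varphi(\gamma(x))=f_1(x,1,1)=\varphi(x)$. □

**Lemma 5.2.** *Given linear maps $g_1,\dots,g_r$ on $V$, let $P$ cyclically shift the factors of $V^{2r+3}$, and put*
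$$B=\operatorname{diag}(I,\ g_1,\dots,g_r,\ I,\ 0,\dots,0),$$
*with $r+1$ zero blocks. A map commutes with $P$ and $B$ exactly when it has the form $f\times\cdots\times f$, where $f(0)=0$ and $f$ commutes with every $g_i$.*

*Proof.* Index the blocks $b_i$ modulo $2r+3$, starting at zero, and take $(Px)_i=x_{i-1}$. The matrix $BP^{-(r+1)}BP^{r+1}$ is block diagonal with blocks $b_ib_{i+r+1}$. This product is $I$ for $i=0$ and zero otherwise. Its conjugates by powers of $P$ are therefore all the factor projections.

A map commuting with $P$ and $B$ is consequently a product of maps fixing zero. Commutation with $P$ makes the factors equal, and commutation with $B$ makes them commute with each $g_i$. The converse is immediate. □

Apply Lemma 5.2 to Lemma 5.1, and call the resulting matrices $P$ and $B_\alpha$. Let $F_\varphi$ now denote the product map, and place $\gamma$ and $\omega$ in the first factor. Define the *profile* of a map by
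$$\rho F=\omega\circ F\circ\gamma\in C[0,1].$$

**Theorem 5.3 (Realization of arbitrary gaps).** *Let $\Gamma$ be a finite connected loopless graph with at least two independent cycles, and put $Z_\alpha=Z(P,B_\alpha)$. Here $P$ is a fixed permutation matrix, and $B_\alpha$ is singular, with fixed rational entries except for one entry equal to $\alpha$.*

1. *For every $\alpha\in\mathbb R$, the profile map sends $\mathrm{Nat}_{\mathrm{cts}}(Z_\alpha,Z_\alpha)$ onto $L_\alpha$, and its kernel is*
$$\mathbb R\,\mathrm{id}=\mathcal A(Z_\alpha,Z_\alpha)=\mathcal A_{\mathrm{sc}}(Z_\alpha,Z_\alpha).$$
*Each of these networks has uniform error at least $\|\rho F\|_\infty$ against a target $F$ on the segment $\gamma([0,1])$.*

2. *For every closed linear subspace $L\subset C[0,1]$, there is $\alpha\in[0,1]$ for which $\rho$ induces an isomorphism of topological vector spaces*
$$\mathrm{Nat}_{\mathrm{cts}}(Z_\alpha,Z_\alpha)\,/\,\mathcal A_{\mathrm{sc}}(Z_\alpha,Z_\alpha)\cong L .$$

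*Proof.* By (1) and the two lemmas, the natural self-maps are exactly $\lambda\,\mathrm{id}+F_\varphi$ with $\varphi\in L_\alpha$. Such a map has profile $\varphi$. This identifies the image and kernel of $\rho$.

An affine map that is homogeneous of degree $d\ge2$ is zero. Thus the natural affine self-maps are exactly the multiples of the identity. By the direction bound, every $N\in\mathcal A_{\mathrm{sc}}(Z_\alpha,Z_\alpha)$ satisfies $N(x)\in\mathbb Rx$. Since $\omega\circ\gamma=0$, its profile vanishes, and hence $N\in\mathbb R\,\mathrm{id}$. Conversely, these multiples belong to $\mathcal A$. The error bound follows from $\omega(F-N)(\gamma(x))=\rho F(x)$.

For the second part, Lemma 3.2 supplies $\alpha$ with $L_\alpha=L$. The natural self-maps form a closed subspace of the Fréchet space $C(\mathbb R^n,\mathbb R^n)$. The open mapping theorem therefore applies to the continuous surjection $\rho$ onto $L$. □

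The Banach–Mazur theorem states that every separable real Banach space is linearly isometric to a closed subspace of $C[0,1]$ (Banach, 1932, Chapter XI). Each such space therefore occurs as the gap, up to isomorphism. In particular, the networks can have any finite codimension among the targets.

**The same gaps occur on a tree.** Take the star with five leaves, a zero bottom stalk, and central stalk $(\mathbb R^n)^3$. Three edges carry $(\mathbb R^n)^3$, with the identity to the centre and one factor projection to the leaf. The other two carry the subspaces
$$\{(x,x,x)\}\qquad\text{and}\qquad\{(x,Px,B_\alpha x)\},$$
with inclusion into the centre and the identity to the leaf.

The projections force the central component of a natural self-map to be a product $F_1\times F_2\times F_3$. The first subspace makes its factors equal, and the second imposes (1). Conversely, each map in (1) gives such a natural self-map. Reading profiles at the first leaf, Theorem 5.3 and the two theorems below hold for these diagrams with the same proofs. Every incidence restriction is now an isometric inclusion or an orthogonal projection.

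## 6 A BARRIER THAT SURVIVES NEW LAYERS

Could a richer supply of vector layers close all these gaps? We allow a broad class of possible repairs.

A *library* $\Lambda$ is a countable union of compact subsets of the spaces $C(\mathbb R^k,\mathbb R^l)$. For example, it may consist of countably many layer types $x\mapsto\sigma(\theta,x)$, each jointly continuous in $x$ and a finite real parameter vector $\theta$. A *circuit* is built by finite composition and concatenation from members of $\Lambda$ and arbitrary locally Lipschitz maps.

Let $\mathcal A_\Lambda$ be generated by all continuous natural scalar rescalings and all natural maps whose components are circuits. Hidden diagrams are arbitrary, and the operations inside a circuit need not themselves be natural. Thus $\mathcal A_\Lambda$ contains $\mathcal A_{\mathrm{sc}}$, together with every circuit that is natural only from end to end.

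**Theorem 6.1 (Affine barrier for every library).** *For every library $\Lambda$, there is $\alpha\in[0,1]$ such that*
$$\mathcal A_\Lambda(Z_\alpha,Z_\alpha)=\mathbb R\,\mathrm{id},$$
*while some continuous natural target has uniform error at least one from this class on $\gamma([0,1])$.*

*Proof.* Let $\mathcal S\subset C[0,1]$ be the set of profiles of circuits $\mathbb R^n\to\mathbb R^n$. We first show that $\mathcal S$ is a countable union of compact sets.

On $\gamma([0,1])$, each node of a circuit receives inputs from a compact set. We may therefore make a locally Lipschitz node globally Lipschitz, without changing the profile, by precomposing it with projection onto a large ball. By Arzelà–Ascoli, the globally Lipschitz maps between two Euclidean spaces form a countable union of compact sets. There are countably many circuit shapes, and countably many ways to assign one of the available compact sets to each node. Composition and concatenation are jointly continuous, so each assignment gives a compact set of profiles.

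Baire's theorem now gives $\mathcal S\ne C[0,1]$. Since $\mathcal S$ is closed under scalar multiplication, we can choose $\varphi$ with $\|\varphi\|_\infty=1$ and $\mathcal S\cap\mathbb R\varphi=\{0\}$. Choose $\alpha$ with $L_\alpha=\mathbb R\varphi$. Every natural self-map whose components are circuits then has zero profile. By Theorem 5.3, it is a multiple of the identity.

Now take any $N\in\mathcal A_\Lambda(Z_\alpha,Z_\alpha)$, and fix an object $a$ and an input $x$. Replace each occurrence of a scalar rescaling by multiplication by the constant it takes during this evaluation. Use that constant at every object, so that the replacement is natural.

The resulting map $N'$ is natural and has circuit components. Hence $N_a(x)=N'_a(x)\in\mathbb Rx$. As this holds for every $x$, we obtain $\rho N=0$ and $N\in\mathbb R\,\mathrm{id}$. The target $F_\varphi$ gives the stated error. □

The order of quantifiers cannot be reversed. For a fixed diagram, a countable dense set of targets supplies a library that restores density.

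Nor can the singular restriction be replaced by an orthogonal one. If $P$ and $B$ are both orthogonal, average a polynomial approximant over the compact closure of the group they generate. This produces a natural polynomial approximant (Yarotsky, 2022). Polynomials are locally Lipschitz, so even the empty library then gives density.

## 7 NO BOREL CRITERION FOR DENSITY

Even without a general repair, one might hope to recognize the diagrams on which the existing networks suffice. Let
$$D=\{\alpha\in\mathbb R:\ \mathcal A(Z_\alpha,Z_\alpha)\text{ is dense in }\mathrm{Nat}_{\mathrm{cts}}(Z_\alpha,Z_\alpha)\}.$$
By Theorem 5.3, using $\mathcal A_{\mathrm{sc}}$ gives the same set, and $D=\{\alpha:L_\alpha=0\}$.

A set is *coanalytic* if its complement is the projection of a Borel set in a product of Polish spaces. The effective counterpart is the class $\Pi^1_1$, defined by a universal quantifier over sequences followed by an arithmetical condition. A tree of finite sequences of natural numbers is *well-founded* if it has no infinite branch. We use two classical facts.

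- The set of well-founded trees is complete coanalytic under continuous reductions, and is not Borel (Kechris, 1995, Section 27).
- There is a uniformly computable sequence of trees $(S_i)$ such that $\{i:S_i\text{ is well-founded}\}$ is $\Pi^1_1$-complete under many-one reductions (Rogers, 1967, Chapter 16).

**Theorem 7.1 (Complexity of density).** *The set $D$ is complete coanalytic, and hence is not Borel. The set $D\cap\mathbb Q$ is $\Pi^1_1$-complete under many-one reductions.*

*Proof.* The partial sums in (2) are jointly continuous in $(\alpha,\varphi)$. Thus
$$\{(\alpha,\varphi):\varphi\in L_\alpha,\ \varphi\ne0\}$$
is Borel, and its projection is the complement of $D$. For rational $\alpha$, the same condition is arithmetical in a code for $\varphi$ by rapidly converging rational piecewise linear approximants. This proves both upper bounds.

For hardness, we adapt the construction behind Hurewicz's theorem on countable compact sets (Hurewicz, 1930). Every binary sequence splits uniquely into blocks $0^k1b$, with $k\ge0$ and $b\in\{0,1\}$. There are either infinitely many blocks, or finitely many followed by $0^\infty$.

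Given a tree $S$, let $C_S$ consist of the numbers $\langle\beta\rangle$ such that every nonempty initial list of block exponents of $\beta$ belongs to $S$. Failure of this condition is witnessed by a finite prefix. Hence $C_S$ is compact, and from $S$ one can enumerate the dyadic pairs $0\le a<b\le1$ with $[a,b]\cap C_S=\varnothing$. Indeed, compactness shows that each such interval misses all surviving Cantor intervals at some finite level.

List the point mass $\delta_0$ and all the corresponding measures $\delta_a-\delta_b$, repeating each infinitely often. Lemma 3.1 gives an instruction sequence, computable from $S$, with null space
$$L(S)=\{\varphi\in C[0,1]:\varphi(0)=0,\ \varphi\text{ is constant on each component of }[0,1]\setminus C_S\}.$$

If $S$ is well-founded, every point of $C_S$ has only finitely many blocks, so $C_S$ is countable. Each $\varphi\in L(S)$ then has countable connected range, and is zero.

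If $S$ has an infinite branch, use it for the exponents and choose the bits $b$ by independent fair coin tosses. This defines an atomless probability measure on $C_S$. Its distribution function is a nonzero member of $L(S)$. Therefore $L(S)=0$ exactly when $S$ is well-founded.

One fixed program $h$ produces this instruction sequence from the characteristic sequence $\chi_S$. By Lemma 3.2, the continuous map $S\mapsto\langle1^h0\chi_S\rangle$ reduces well-foundedness to $D$.

For the trees $S_i$, we can instead compute a program $h(i)$ that produces the sequence while ignoring its oracle. The map
$$i\longmapsto\langle1^{h(i)}0^\infty\rangle=1-3^{-h(i)}$$
is then the required many-one reduction. □

Every first-order condition on matrix entries over the real field is semialgebraic. This includes the trace test of Anonymous (2026), and its stabilizer test for each bound on the order of the holonomy group. Countable conjunctions and disjunctions of semialgebraic conditions remain Borel. No such combination characterizes density on the family $Z_\alpha$.

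## 8 DISCUSSION

**Position relative to prior work.** Maruyama (2025) proves universality under a reconstruction hypothesis. Anonymous (2026) shows that graph local systems can violate it, computes the resulting barriers, and repairs them for finite orthogonal holonomy. Finzi et al. (2021) prove non-universality for linear layers with gated nonlinearities. Lawrence & Harris (2024) give a continuous $SL(2,\mathbb R)$-equivariant map that equivariant polynomials cannot approximate. Those obstructions concern specified generators. Theorem 6.1 covers every library, while Theorem 5.3 prescribes the entire missing space.

The closest algebraic analogue is the realization of finite-dimensional algebras by linear maps preserving five subspaces (Brenner, 1967). Here the maps are nonlinear, and one fixed stalk dimension accommodates every separable Banach space. The general aim of realizing arbitrary solution sets by simple constraints follows universality theorems such as that of Mnëv (1988). We know of no earlier result of this kind for continuous natural maps.

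**Limitations and next questions.** The diagrams are designed to be difficult. Their dimension depends on a universal machine, and we have not computed or minimized it. The targets behind the lower bounds are continuous but need not be smooth, so we make no corresponding claim for smooth targets. Exact naturality is essential: an ordinary MLP approximates each target on compact sets if it may violate the restrictions. We do not know whether the same realization is possible on a single cycle, or with invertible but nonorthogonal restrictions. The proofs have not been machine-checked.

**Conclusion.** With one singular restriction, the gap between categorical networks and their continuous targets can be any separable Banach space. A repair by a fixed library, or a Borel criterion for density, must therefore restrict the diagrams or the targets.
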